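\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\e{\epsilon}\def\d{\delta}\def\Ex{\mathbb{E}}\def\Prob{\mathbb{P}}
\def\E{\mathcal{E}}\def\W{\mathcal{W}}\def\R{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}\DeclareMathOperator{\med}{med}
\newtheorem{lemma}{Lemma}\newtheorem{theorem}{Theorem}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}\newtheorem{example}{Example}

\begin{document}
\title{The Optimal Accuracy of Product Sanitisations:\\
Functional Data as Numerical Plus Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to powers of $\log n$, the smallest error with which a mean over $n$ records can be recovered from an $(\e,\d)$-differentially private product sanitisation, for all $\e\le1$ and $\d\le1/2$. The records may come from any compact metric space. The error may be measured in any norm that embeds in $L_1$, which includes total variation, Hilbert norms and $L_p$ for $1\le p\le2$. The answer is the ordinary sampling error that remains once a numerical part and a categorical part of prescribed sizes have been removed from each record. The gap between our bounds does not depend on the dimension or on the size of the data space. The lower bound also holds for interactive protocols, so sanitising the records independently is nearly optimal for every such query.
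\end{abstract}

\section{Introduction}

\subsection{Background}
Holohan, Leith and Mason \cite{HLM} proposed metric spaces as a common setting for the privacy of numerical, categorical and functional data. They showed that a \emph{product sanitisation}, which randomises each record independently, is private exactly when its one-record mechanism is. They also gave lower bounds on the error for a single record, in terms of the diameter and the cardinality of the space. This leaves the main quantitative question open. How accurately can a query on $n$ sanitised records be answered, and which feature of the data space decides this?

Product sanitisation is now usually called non-interactive local privacy. Optimal rates are known for particular sets such as balls and simplices \cite{DJW,DR}, and for scalar functionals \cite{RS}. For an arbitrary set, the closest work is that of B{\l}asiok, Bun, Nikolov and Steinke \cite[Theorems 1.6 and 1.7]{BBNS} on Euclidean error $\alpha$. Their bounds on the sample size match for constant $\alpha$, but can differ by a factor of order $\alpha^{-2}$. Edmonds, Nikolov and Ullman \cite{ENU} treat the maximum error of finitely many queries without interaction, with a loss depending on the number of queries. Nikolov and Tang \cite{NT} treat unbiased mechanisms in $\ell_p$, $p\ge2$. The general bounds of Chen and Rakhlin \cite{CR} lose a factor that depends on the size of the model class. To our knowledge, no characterisation for all data spaces and all $n$ was available for any $L_p$ with $1\le p\le2$.

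\subsection{Our Results}
Let $D$ be a compact metric space, $q:D\to B$ a continuous map into a Banach space, and $Q(\mathbf d)=\frac1n\sum_iq(d_i)$. Let $\E$ be the optimal worst-case expected error for $Q$ from an $(\e,\d)$-private product sanitisation. Put
\[N=n(\e^2+\d),\qquad m_*=\max(1,n\d).\]
For a bounded measurable $y:D\to B$, the non-private sampling error at sample size $m$ is measured by
\[\R_m(y)=\sup_P\ \Ex\Big\|\frac1m\sum_{i=1}^m\sigma_iy(x_i)\Big\|,\]
where the $x_i$ are independent with law $P$ and the $\sigma_i$ are independent uniform signs. Define
\begin{gather*}
w_m=\inf\big\{\R_m(q-g-f):\ \dim\operatorname{span}g(D)\le N/m,\ \ |f(D)|\le e^{N/m^2}\big\},\\
\W=\sup\{w_m:\ m\ge m_*\text{ an integer}\}.
\end{gather*}
Here $g:D\to B$ is the \emph{numerical} part and $f:D\to B$ is the \emph{categorical} part.

\begin{main}
Let $n\ge1$, $0<\e\le1$ and $0\le\d\le1/2$. If $B$ is an $L_1$ space, then
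\[\frac{c\,\W}{\log^{14}(2n)}\ \le\ \E\ \le\ C\,\W\log^2(2n),\]
where $c,C>0$ are absolute constants. If $B$ is a Hilbert space, the same holds with $14$ replaced by $2$.
\end{main}

We draw attention to the following points.
\begin{itemize}
\item The theorem applies to every subspace of $L_1$, by regarding $q$ as $L_1$-valued. This includes $\ell_p$ and $L_p$ for $1\le p\le2$, and Wasserstein distance on trees.
\item In Hilbert space, $\R_m(y)$ is within a factor $\sqrt2$ of $m^{-1/2}\sup\|y\|$. Thus $\sqrt m\,w_m$ is a hybrid of a Kolmogorov width and an entropy number of $q(D)$.
\item For independently sampled records, the lower bound holds for all sequentially interactive protocols, and for all fully interactive protocols when $\d=0$. Such interaction therefore gains at most a power of $\log n$.
\item Up to the same factors, the only use of $\d>0$ is to publish a fraction $\d$ of the records unchanged.
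\item New exponents appear. For a natural query on load curves the rate is $N^{-1/3}$ (Example~\ref{ex:curves}), whereas \cite{BBNS} places it between $N^{-1/2}$ and $N^{-1/4}$.
\end{itemize}

\subsection{Structure of paper}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:up} constructs the sanitisation (Theorem~\ref{th:up}), and Section~\ref{sec:info} bounds what any protocol can learn. The lower bounds are proved in Section~\ref{sec:H} for Hilbert space (Theorem~\ref{th:H}) and in Section~\ref{sec:L1} for $L_1$ (Theorem~\ref{th:L1}). These three theorems and Lemma~\ref{lem:models} give the Main Theorem. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}
The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants. We write $Py=\int y\,dP$, $|\cdot|$ for the Euclidean norm, and $\|V\|_2=(\Ex|V|^2)^{1/2}$ for a random vector $V$. Mutual information $I$ is in nats. Throughout, $G$ is a standard Gaussian vector and
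\[L=\lceil C_0\log(2n)\rceil,\]
where $C_0$ is a sufficiently large absolute constant. We use the following standard facts.
\begin{enumerate}
\item[(F1)] $\Ex\langle G,V\rangle\le\sqrt{2I(G;V)}\,\|V\|_2$. Indeed, a law with mean $v$ has divergence at least $|v|^2/2$ from the law of $G$.
\item[(F2)] (Fano.) If $k\ge2$ laws $\mu_i$ each give probability at least $0.9$ to their own member of a disjoint family of events, then $\log k\le3\max_i\KL(\mu_i\|\nu)$ for every law $\nu$.
\item[(F3)] (Sudakov; see \cite{Pis}.) If $v_1,\dots,v_k$ are at mutual distance at least $t$, then $\Ex\max_i\langle G,v_i\rangle\ge ct\sqrt{\log k}$.
\item[(F4)] (Nelson \cite{Nel}.) For $|\rho|\le1$ let $U_\rho F(v)=\Ex F(\rho v+\sqrt{1-\rho^2}\,G)$. Then $U_\rho$ multiplies Hermite components of degree $j$ by $\rho^j$, and $\|U_\rho F\|_{L_2}\le\|F\|_{L_{1+\rho^2}}$ under Gaussian measure.
\item[(F5)] (Johnson and Schechtman \cite{JS}.) If $X_i$ are independent copies of an integrable real variable $X$, then
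\[\Ex\Big|\sum_{i\le m}\sigma_iX_i\Big|\ge c\inf_{X=X'+X''}\big(m\,\Ex|X'|+\sqrt m\,\|X''\|_2\big).\]
\item[(F6)] $\R_m(y)$ is non-increasing in $m$, $m\R_m(y)$ is non-decreasing, and $\R_1(y)=\sup\|y\|$. The mean of $y$ over $m$ samples from $P$ is at expected distance at most $2\R_m(y)$ from $Py$.
\end{enumerate}

\subsection{Database and Query Model}
A database is a vector $\mathbf d\in D^n$. The \emph{database error} of a procedure with answer $\hat Q$ is $\sup_{\mathbf d}\Ex\|\hat Q-Q(\mathbf d)\|$. Its \emph{population error} is $\sup_P\Ex\|\hat Q-Pq\|$, where the records are independent with law $P$. At the cost of a factor $2$ in the database error, the answer can be taken to be the value of $Q$ on a synthetic database. This gives a sanitised response mechanism in the sense of \cite{HLM}.

Changing $q$ uniformly by $\eta$ changes both errors and $\W$ by at most $\eta$. By compactness we may therefore assume that $q$ takes finitely many values, and then that $D$ is finite. A finite-dimensional subspace of $L_1$ embeds in some $\ell_1^M$ with distortion at most $2$. We may thus work in $\ell_1^M$, or in Euclidean $\mathbb R^M$ in the Hilbert case. For the lower bound in $L_1$, approximate the values of $q$ by simple functions, which lie in an isometric copy of $\ell_1^M$. No constant will depend on $M$ or $|D|$. Coordinates are indexed by $t$, and we fix a point $d_0\in D$.

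\subsection{Differential Privacy}
A Markov kernel $(K_x)_{x\in D}$ is \emph{$(\e,\d)$-private} if $K_x(A)\le e^\e K_{x'}(A)+\d$ for all $x,x'$ and all measurable $A$. A product sanitisation applies such a kernel independently to each record, and the answer is any function of the reports. The number $\E$ is the infimum of the database error over these procedures.

By a \emph{protocol} we mean either of the following.
\begin{itemize}
\item A \emph{sequential} protocol. Each record is used once, through an $(\e,\d)$-private kernel that may depend on earlier reports. This includes product sanitisations.
\item A \emph{fully interactive} protocol, when $\d=0$. The $n$ holders of the records have independent private randomness and may speak repeatedly. The transcript takes countably many values and is $(\e,0)$-private in each record.
\end{itemize}

\begin{lemma}\label{lem:models}
Let $r$ be the database error of a product sanitisation, or the population error of any protocol. Then $\R_n(q-q(d_0))\le8r$. In particular, the two errors of a product sanitisation agree within a factor $17$.
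\end{lemma}
\begin{proof}
Put $y=q-q(d_0)$. Draw $x_i$ independently from $P$, and let $x_i^*$ be $x_i$ or $d_0$ according as $\sigma_i=1$ or $-1$. Then $q(x_i^*)=q(d_0)+\frac12y(x_i)+\frac12\sigma_iy(x_i)$.

In the first case use the database $(x_i^*)_{i\le n}$. Any two measures $K_x$ have a common part of mass at least $2(1-\d)/(1+e^\e)>1/4$. So there is an independent random set $H$, containing each index with probability $1/4$, whose signs do not affect the answer. By symmetry and Jensen's inequality,
\[r\ge\Ex\Big\|\frac1{2n}\sum_{i\in H}\sigma_iy(x_i)\Big\|\ge\frac18\,\Ex\Big\|\frac1n\sum_{i\le n}\sigma_iy(x_i)\Big\|.\]
In the second case use the uniform distribution on $(x_i^*)_{i\le2n}$, and let $H$ be the set of indices never sampled. Each index lies in $H$ with the same probability, which is at least $1/2$, and the same bound follows. The last claim follows from (F6).
\end{proof}

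For a positive probability vector $\omega$, let $|v|_\omega=(\sum_tv_t^2/\omega_t)^{1/2}$. Then $\|v\|_{\ell_1}\le|v|_\omega$. The next lemma is a change of density in the style of Maurey \cite{Mau}.

\begin{lemma}\label{lem:density}
Let $u:D\to\ell_1^M$ satisfy $\R_m(u)\le R$, where $R>0$. Then there are $\omega$ and a splitting $u=u'+u''$ with $\max\|u'\|\lesssim R$ and $\max|u''|_\omega\lesssim R\sqrt m$.
\end{lemma}
\begin{proof}
Given a law $\pi$ on $D$, apply (F5) to each coordinate. This gives a splitting with $\pi\|u'\|\lesssim R$ and $\sum_t\|u_t''\|_{L_2(\pi)}\lesssim R\sqrt m$. Take $\omega_t$ proportional to $\|u_t''\|_{L_2(\pi)}+R\sqrt m/M$. The cost
\[\|u'(x)\|+|u''(x)|_\omega^2/(mR)\]
then has $\pi$-mean $\lesssim R$. By the minimax theorem, some finite mixture of such choices has mean cost $\lesssim R$ at every $x$. The cost is jointly convex in $(u',u'',\omega)$, so the average of the mixture is as required.
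\end{proof}

\section{Product Sanitisations}\label{sec:up}
Our mechanism splits a record into layers, as the chaining mechanism of \cite{BBNS} does. It uses a form of the randomiser of \cite{DJW,BBNS}, and decodes by the minimum distance method of \cite{Yat}.

\begin{theorem}\label{th:up}
If $B$ is an $L_1$ space or a Hilbert space, then $\E\lesssim\W\log^2(2n)$.
\end{theorem}
\begin{proof}
Hilbert space embeds isometrically in $L_1$, and embedding cannot increase $\W$. So we treat $L_1$, and by Lemma~\ref{lem:models} we may bound the population error.

Fix $R>\W$. Let $m_j=2^j\lceil m_*\rceil$, and let $k$ be least with $m_k>2N$. For $0\le j\le k$ choose $q_j=g_j+f_j$ as in the definition of $w_{m_j}$, with $\R_{m_j}(q-q_j)\le R$. Then $q_k$ is constant, and
\[q=q_k+\sum_{j<k}u_j+(q-q_0),\qquad u_j=q_j-q_{j+1}.\]

\emph{The remainder $y=q-q_0$.} If $n\d\le1$, then $\max\|y\|\le R$ and we estimate $Py$ by $0$. Otherwise publish each record with probability $\d$. Estimate $Py$ by the mean over the $b$ published records, or by $0$ if $b=0$. By (F6) the expected error is $\lesssim R\,\Ex[1+m_0/(b+1)]\lesssim R$.

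If $\d>\e^2$ then $k\le2$, and this argument applied to $q-q_k$ proves the theorem. So assume $n\e^2\ge N/2$.

\emph{Sanitising the layers.} We have $\R_{m_{j+1}}(u_j)\le2R$. Split $u_j=u_j'+u_j''$ by Lemma~\ref{lem:density}, with weights $\omega_j$. Write $u_j''/(CR\sqrt{km_{j+1}})$ in coordinates orthonormal for $|\cdot|_{\omega_j}$. Concatenating over $j$ gives a vector $\phi(x)$ with $|\phi(x)|\le1$.

A record $x$ reports an independent Gaussian $G$ and a sign $s$ with
\[\Ex[s\mid G]=\tfrac\e3|\phi(x)|\operatorname{sign}\langle G,\phi(x)\rangle.\]
This is $(\e,0)$-private, so together with the publication step it is $(\e,\d)$-private. The vector $3\sqrt{\pi/2}\,sG/\e$ has mean $\phi(x)$ and is subgaussian with parameter $C/\e$. Averaging and rescaling, we obtain vectors $Z_j$ such that, for every $\xi\in\{\pm1\}^M$, the variable $\langle\xi,Z_j-Pu_j''\rangle$ is centred and subgaussian with parameter $CR\sqrt{km_{j+1}/N}$.

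\emph{Decoding a layer.} Write $m=m_{j+1}$, so that $m\le4N$. The values of $u_j$ have norm at most $2mR$. They lie in at most $e^{5N/m^2}$ translates of a subspace of dimension at most $3N/m$. Means of $m$ such values therefore lie in at most $e^{5N/m}$ translates, and by (F6) every $Pu_j$ is within $4R$ of such a mean. Hence the possible values of $Pu_j$ have a $5R$-net $\mathcal N$ with $\log|\mathcal N|\lesssim(N/m)\log(2n)$.

For each pair of points in $\mathcal N$, choose a sign vector $\xi$ that norms their difference. Output the $v\in\mathcal N$ that minimises $\max_\xi|\langle\xi,v-Z_j\rangle|$. If $v^*\in\mathcal N$ is nearest to $Pu_j$, then
\[\|v-v^*\|\le2\max_\xi|\langle\xi,v^*-Z_j\rangle|\le CR+2\max_\xi|\langle\xi,Z_j-Pu_j''\rangle|.\]
The expectation is $\lesssim R\sqrt{k\log(2n)}$. Summing over the $k\lesssim\log(2n)$ layers completes the proof.
\end{proof}

\section{The Information in a Transcript}\label{sec:info}
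From now on, fix a protocol with population error at most $r$, where $r>0$. Let $x_1,\dots,x_a\in D$ have empirical distribution $\hat P$. A \emph{run} on these points is an execution of the protocol on $n$ independent records, each equal to $d_0$ with probability $1/2$ and otherwise drawn from $\hat P$. Its transcript $Y$ gives an estimate of $\hat Pq$ with expected error at most $2r$.

Once a few of the points are known, a run reveals little about the others. The idea of revealing a random subsample resembles the pinning argument of \cite{Mon}.

\begin{lemma}\label{lem:info}
For each integer $\ell\ge1$, the transcript $Y$ can be generated together with a random list $J$ of indices, symmetrically in the indices, so that the following hold. The law of $J$ does not depend on the points, and $\Ex|J|\le\ell+n\d$. If the points are random and $\Theta$ is any function of them, then
\[I(x_1,\dots,x_a;Y\mid J,x_J,\Theta)\lesssim N/\ell.\]
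\end{lemma}
\begin{proof}
Put $\ell$ uniform indices, independent of everything else, into $J$. Let $\tilde P$ be the empirical distribution of the corresponding points. It suffices to find, for fixed points, a law depending only on $(J,x_J)$ from which the law of $Y$ given $J$ has expected divergence $\lesssim N/\ell$.

\emph{Sequential protocols.} Consider one kernel $K$ and write $\mu=K_{d_0}$. The measure $K_x\wedge e^\e\mu$ has mass at least $1-\d$. Normalise it to a probability measure $v_x\mu$, so that $K_x\ge(1-\d)v_x\mu$. Privacy gives
\[v_x\le\frac{e^\e}{1-\d},\qquad\int(e^{-\e}-v_x)_+\,d\mu\le\d,\]
and hence $\int(v_x-1)^2d\mu\lesssim\e^2+\d$. Therefore, for some probability measure $K'_x$,
\[\tfrac12(\mu+K_x)=\tfrac\d2K_x'+(1-\tfrac\d2)\psi_x\mu,\qquad\psi_x\ge\tfrac12,\qquad\int(\psi_x-1)^2d\mu\lesssim\e^2+\d.\]
Generate each report by drawing a uniform index and then using $K'$ with probability $\d/2$. Record in $J$ which reports use $K'$, together with their indices.

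Given $J$ and the past, every other report has density $\hat P\psi$ with respect to $\mu$. The comparison law uses $\tilde P\psi$ instead. The divergence for one report is at most $2\int(\hat P\psi-\tilde P\psi)^2d\mu$. Since $\tilde P$ is independent of the past, this has expectation $\lesssim(\e^2+\d)/\ell$. Now apply the chain rule.

\emph{Fully interactive protocols.} The probability of a transcript is a product of factors, each depending on one record (see, e.g., \cite{JMNR}). Relative to the database $(d_0,\dots,d_0)$, the transcript of a run therefore has density $\prod_{i\le n}\hat P\psi_{i,Y}$. By privacy, $\psi_{i,Y}\ge1/2$ and $|\psi_{i,Y}-1|\le\e$ on $D$.

Compare this with the run for $\tilde P$. With $\alpha=\hat P\psi_{i,Y}$ and $\beta=\tilde P\psi_{i,Y}$,
\[\log\frac\alpha\beta\le\frac{\alpha-\beta}\alpha+\frac{(\alpha-\beta)^2}{\alpha\beta}.\]
On averaging over $\tilde P$, the first term vanishes and the second is at most $4\e^2/\ell$. Sum over $i$ and average over $Y$.
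\end{proof}

\section{Accuracy in Hilbert Space}\label{sec:H}
We shall use the protocol to build $g$ and $f$, one scale at a time. The next two lemmas are also needed for $L_1$.

Suppose that $D$ is partitioned into \emph{cells} and that $y:D\to\mathbb R^M$. Fix an integer $m\ge m_*$ and put $h=N/m^2$. Call a coupling of $G\in\mathbb R^M$ with a random $x\in D$ \emph{admissible} if the cell of $x$ is independent of $G$ and $I(G;x)\le h$. Associate with it the law $\pi$ of $x$ and the matrix
\[T=\Ex[y(x)G^{\mathsf T}].\]
The admissible kernels from $G$ to $x$ form a convex weak$^*$ compact set, because information is convex and lower semicontinuous in the kernel. So the pairs $(T,\pi)$ form a compact convex set.

We turn an admissible coupling into inputs for the protocol by Pisier's linearisation device \cite[Chapter 2]{Pis}. Its use to extract a subspace follows the spirit of Milman and Pisier \cite{MP}.

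Let $0<\theta\le1/2$. Bernstein's inequality gives $|p'(0)|\le(L/\theta)\max_{[-\theta,\theta]}|p|$ for polynomials $p$ of degree at most $L$. By the Hahn--Banach theorem, there are probability measures $\nu_\pm$ on $[-\theta,\theta]$ and a number $0<\Lambda\le L/(2\theta)$ such that
\[p'(0)=\Lambda\int p\,d(\nu_+-\nu_-)\qquad(\deg p\le L).\]
Given $G$, generate $x^\pm$ by drawing $\rho\sim\nu_\pm$ and applying the kernel of the coupling to $\rho G+\sqrt{1-\rho^2}\,G'$, where $G'$ is a fresh Gaussian. Then $(G,x^\pm)$ is admissible and $x^\pm$ has law $\pi$. For an integer $\Gamma\ge1$, take $a=\Gamma^2m$ points of each sign, all conditionally independent given $G$, and put
\[S=\frac1a\sum_{i\le a}\big(y(x_i^+)-y(x_i^-)\big).\]

\begin{lemma}\label{lem:lin}
We have $\Ex[S\mid G]=TG/\Lambda+H$, where $\Ex H_t^2\le4^{-L}\pi y_t^2$ for each $t$.

Let $\hat S$ be computed from one run on each of the two families of points, the cells of all the points, and a function of the points taking at most $e^{CN/m}$ values. Then
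\[\tr T\lesssim\Lambda\sqrt{N/m}\,\big(\|S\|_2+\Gamma\|S-\hat S\|_2\big).\]
\end{lemma}
\begin{proof}
Let $F(G)=\Ex[y(x)\mid G]$. Its Hermite component of degree one is $TG$, and
\[\Ex[S\mid G]=\int U_\rho F(G)\,d(\nu_+-\nu_-)(\rho).\]
This operation multiplies degree one by $1/\Lambda$ and removes degrees $0,2,\dots,L$. It multiplies each higher degree by a number of modulus at most $2^{-L}$. This proves the first claim, and shows that $\Ex\langle G,S\rangle=\tr T/\Lambda$.

Apply Lemma~\ref{lem:info} to each family, with $\ell=m$ and with $\Theta$ the list of cells. Information about $G$ is subadditive over conditionally independent observations, and a cell carries none. So $I(G;J,x_J,\Theta)\le h\,\Ex|J|\le2N/m$. It follows that $I(G;\hat S)\lesssim N/m$.

On the other hand, $I(G;S-\hat S)\le2ah=2\Gamma^2N/m$, since this bounds the information in all the points. Apply (F1) to $\hat S$ and to $S-\hat S$.
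\end{proof}

\begin{lemma}\label{lem:cover}
Suppose that $\tr T\le\kappa\|T\|_{HS}+b\sqrt h$ for every admissible coupling, where $b>0$. Then there are a subspace $E$ of dimension at most $4\kappa^2$ and a division of each cell into at most $e^h$ parts, such that $\dist(y(x)-y(x'),E)\lesssim b$ whenever $x,x'$ lie in the same part.
\end{lemma}
\begin{proof}
By the minimax theorem there is a matrix $A$ with $\|A\|_{HS}\le\kappa$ such that $u=(\mathrm{Id}-A)y$ satisfies
\[\Ex\langle G,u(x)\rangle=\tr((\mathrm{Id}-A)T)\le b\sqrt h\]
for every admissible coupling.

Suppose that one cell contains $k=\lfloor e^{h/3}\rfloor+1$ points $x_i$ whose images under $u$ are $\eta$-separated. If $h\ge2$, let $x$ be the one that maximises $\langle G,u(x_i)\rangle$. This coupling is admissible because $\log k\le h$. If $h<2$, choose between $x_1$ and $x_2$, taking $x_1$ with probability
\[\tfrac12\big(1+\sqrt{h/2}\,\operatorname{sign}\langle G,u(x_1)-u(x_2)\rangle\big).\]
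This is also admissible. In both cases $\Ex\langle G,u(x)\rangle\ge c\eta\sqrt h$, by (F3) or by direct calculation. So $\eta\lesssim b$, and each cell splits into at most $e^{h/3}$ parts whose images under $u$ have diameter $\lesssim b$.

Let $E$ be spanned by the right singular vectors of $\mathrm{Id}-A$ with singular value below $1/2$. On $E$ we have $|Av|\ge|v|/2$, so $\dim E\le4\kappa^2$. Finally, $\dist(v,E)\le2|(\mathrm{Id}-A)v|$ for every $v$.
\end{proof}

\begin{theorem}\label{th:H}
If $B$ is a Hilbert space and some protocol has population error at most $r$, then $\W\lesssim L^2r$.
\end{theorem}
\begin{proof}
Repeat the protocol five times on fresh records. Output the answer that is the centre of the smallest ball containing three answers. Its error exceeds $3\eta$ with probability at most $10(r/\eta)^3$, so its root mean square error is $\lesssim r$. Using this protocol changes only the constants in Lemma~\ref{lem:lin}.

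We maintain a subspace $E$ and a partition, with a representative $\bar x$ for the cell of each $x$. Let $y(x)$ be the projection of $q(x)-q(\bar x)$ onto $E^\perp$, and let $s=\max|y|$. Initially $E=0$, there is one cell, and $s\lesssim r\sqrt n$ by Lemma~\ref{lem:models}.

Let $m_*\le m<2n$. Take $\theta=1/2$ and let $\Gamma$ be a large constant multiple of $L$. For any admissible coupling,
\[\|S\|_2\le\frac{\|T\|_{HS}}\Lambda+2^{-L}s+\frac{\sqrt2\,s}{\Gamma\sqrt m}\le\frac{\|T\|_{HS}}\Lambda+\frac{3s}{\Gamma\sqrt m}.\]
The runs and the cells give an estimate with $\|S-\hat S\|_2\lesssim r$. Since $\sqrt{N/m}=\sqrt{mh}$, Lemma~\ref{lem:lin} gives the hypothesis of Lemma~\ref{lem:cover} with
\[\kappa\lesssim\sqrt{N/m},\qquad b\lesssim L(s/\Gamma+\Gamma r\sqrt m).\]
So we can add at most $CN/m$ dimensions to $E$, and multiply the number of cells by at most $e^{N/m^2}$, to replace $s$ by at most $s/4+CL^2r\sqrt m$.

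Start with a power of two $m\in[n,2n)$ and halve $m$ after each step. By induction, on reaching scale $m$ we have $s\lesssim L^2r\sqrt m$, $\dim E\le C_1N/m$ with $C_1\ge1$, and at most $e^{N/m^2}$ cells. To bound $w_{m'}$ for $m'\ge m_*$, use the least scale $m\ge C_1m'$, or the initial state if there is none. This gives $w_{m'}\le s/\sqrt{m'}\lesssim L^2r$.
\end{proof}

\section{Accuracy in $L_1$}\label{sec:L1}
Now let $B=\ell_1^M$. A small $\ell_1$ error does not imply a small Euclidean error, so Lemma~\ref{lem:lin} does not apply directly. We first show that the large coordinates of a record can be absorbed into its categorical part. We then choose a Euclidean norm for what is left by a fixed point argument.

Put $R=L^{12}r$. A \emph{decomposition at scale $m$} is an identity $q=g+f+y$ in which
\begin{itemize}
\item $g$ takes values in a subspace of dimension at most $N/(mL)$;
\item $f$ is constant on each of at most $e^{N/m^2}$ cells;
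\item $\R_m(y)\le R$.
\end{itemize}
In the next two lemmas we are given a decomposition at a scale $m$ that is a power of $L^2$, with $4m_*\le m\le L^2n$.

By moving constants into $f$, we may assume that $g$ vanishes at one point of each cell. Lemma~\ref{lem:models} and (F6) then give $\max\|g\|\le16nr+2mR$. So $\hat Pg$ is specified to within $r$ by a variable $Z$, depending only on $\hat P$, that takes at most $e^{CN/m}$ values. Consequently,
\begin{equation}\label{eq:est}
\text{a run, the cells of the points and $Z$ estimate $\hat Py$ with expected error}\le3r.
\end{equation}

\begin{lemma}\label{lem:spikes}
There are $\tau_t>0$ with $\sum_t\tau_t\lesssim mR$, and a division of each cell into at most $e^{CLN/m^2}$ parts with representatives $\bar x$, such that
\[\sum_t\big(|y_t(x)-y_t(\bar x)|-4\tau_t\big)_+\lesssim r\qquad\text{for all }x\in D.\]
\end{lemma}
\begin{proof}
The plan is to hide one point among $m-1$ random others. A run then reveals little about that point, yet it locates the large coordinates of the point.

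\emph{Hiding a point.} For a law $\pi$ on $D$, let $\tilde\pi$ be the average of $\pi$ and the uniform law. Draw $x_1,\dots,x_m$ independently from $\tilde\pi$. Multiply the estimate in \eqref{eq:est} by $m$ and subtract $(m-1)\tilde\pi y$. The result is
\[V=y(x_1)+\Xi+\Delta,\qquad\Xi=\sum_{i\ge2}(y(x_i)-\tilde\pi y),\]
where $\Ex\|\Xi\|\le2mR$ and the estimation error satisfies $\Ex\|\Delta\|\le3mr$. Set
\[\tau_t=128\,(\Ex|\Xi_t|+\Ex|\Delta_t|+r/M).\]

Let $p_{t,u}(x)=\Prob(|\Delta_t|>u\mid x_1=x)$, and let $\bar p_{t,u}$ be its $\tilde\pi$-mean. The points are independent and enter $\Delta$ symmetrically. Bessel's inequality therefore gives $m\operatorname{Var}p_{t,u}(x_1)\le\bar p_{t,u}$. Hence
\[v(x):=\sum_t\int_0^\infty(p_{t,u}(x)-\bar p_{t,u})^2\,du\quad\text{satisfies}\quad\tilde\pi v\le3r.\]

Apply Lemma~\ref{lem:info} with $\ell=\lfloor m/4\rfloor$ and with $\Theta$ the list of cells. Then $\Prob(1\notin J)\ge1/2$. Given $(J,x_J,\Theta)$, the remaining points are independent, and $(Y,Z)$ carries information $\lesssim N/m$ about them jointly. Information is superadditive over independent variables, so by symmetry
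\[I(x_1;V\mid\text{cell of }x_1,\ 1\notin J)\lesssim N/m^2.\]
Let $\mu_x$ be the law of $V$ given $x_1=x$ and $1\notin J$. Let $k(x)$ be its divergence from the $\tilde\pi$-average of the $\mu_{x'}$ over the cell of $x$. The last display says that $\tilde\pi k\lesssim N/m^2$.

\emph{From averages to all points.} We have $\pi\le2\tilde\pi$. So, for a suitable $C$, every $\pi$ belongs to
\[F_x=\{\pi:\ v(x)/r+k(x)m^2/N\le C\}\]
for some $x$ in its support. Each $F_x$ is closed, since $v(x)$ and $k(x)$ are lower semicontinuous in $\pi$. By the Knaster--Kuratowski--Mazurkiewicz lemma, the sets $F_x$ have a common point. Fix such a $\pi$. Then $v(x)\lesssim r$ and $k(x)\lesssim N/m^2$ for \emph{every} $x$.

\emph{Recovering the large coordinates.} Take $L$ independent samples from $\mu_x$, and let $\med$ be their coordinatewise median. If $|\med_t-y_t(x)|>2u$, then at least $L/4$ samples have $|\Xi_t|>u$, or at least $L/4$ have $|\Delta_t|>u$. Among $L$ independent events of probability at most $p$, at least $L/4$ occur with probability at most $\min\{1,(16p)^{L/4}\}$.

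Let $u\ge\tau_t$ and $\alpha=\tau_t/(128u)$. Both $\Prob(|\Xi_t|>u)$ and $\bar p_{t,u}$ are at most $\alpha$. Under the conditioning that defines $\mu_x$, the law of $\Xi$ is unchanged and $\Prob(|\Delta_t|>u)\le2p_{t,u}(x)$. Either $p_{t,u}(x)\le2\alpha$, or $p_{t,u}(x)\le2(p_{t,u}(x)-\bar p_{t,u})$. In both cases,
\[\Prob(|\med_t-y_t(x)|>2u)\le2\Big(\frac{\tau_t}{2u}\Big)^{L/4}+C(p_{t,u}(x)-\bar p_{t,u})^2.\]
Integrating over $u\ge\tau_t$ and summing over $t$ gives
\[\Ex\sum_t(|\med_t-y_t(x)|-2\tau_t)_+\lesssim2^{-L/4}mR+v(x)\lesssim r.\]
So, for some constant $C_2$, the sum is at most $C_2r$ with probability at least $0.9$.

Call $x,x'$ \emph{far} if $\sum_t(|y_t(x)-y_t(x')|-4\tau_t)_+>2C_2r$. For far points the events just described are disjoint. By (F2), a cell contains at most $e^{CLN/m^2}$ pairwise far points. Take a maximal such family as the representatives.
\end{proof}

\begin{lemma}\label{lem:step}
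There is a decomposition at scale $m'=m/L^2$.
\end{lemma}
\begin{proof}
Use the parts in Lemma~\ref{lem:spikes} as the new cells. Write
\[y(x)-y(\bar x)=y'(x)+z(x),\]
where $y'_t$ is the $t$th coordinate of the left side truncated to $[-4\tau_t,4\tau_t]$. Then $\max\|z\|\lesssim r$. For a law $\pi$ put $s_t=\|y_t'\|_{L_2(\pi)}+4\tau_t/\sqrt m$. We claim that
\begin{equation}\label{eq:st}
|y_t'|\le\sqrt m\,s_t,\qquad\sum_ts_t\lesssim R\sqrt m.
\end{equation}
The first bound is immediate. For the second, note that $\R_m(y'+z)\le2R$, and split $y'+z=u'+u''$ by Lemma~\ref{lem:density}. Then
\[\|y_t'\|_{L_2(\pi)}\le\|u_t''\|_{L_2(\pi)}+(4\tau_t\,\pi|u_t'|)^{1/2},\]
and we sum over $t$ using the Cauchy--Schwarz inequality.

\emph{Choosing a Euclidean norm.} Use the construction of Section~\ref{sec:H} for $y'$, with $\theta=L^{-1/2}$ and $\Gamma=L^3$. Thus $\Lambda\le L^{3/2}$. For an admissible pair $(T,\pi)$, where $T$ has rows $T_t$, set
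\[\beta_t=\frac{|T_t|}\Lambda+\frac{s_t}{\Gamma\sqrt m},\qquad\beta=\sum_t\beta_t,\qquad\omega_t=\frac{\beta_t}\beta.\]
The weights $\omega=\omega(T,\pi)$ are positive and continuous in $(T,\pi)$. Let $T_\omega$ have rows $T_t/\sqrt{\omega_t}$. By \eqref{eq:st} and Cauchy--Schwarz,
\begin{equation}\label{eq:beta}
\beta\le\|T_\omega\|_{HS}/\Lambda+CR/\Gamma.
\end{equation}

The function $F(G)=\Ex[y_t'(x)^2\mid G]$ lies in $[0,ms_t^2]$ and has mean at most $s_t^2$. For $|\rho|\le\theta$, (F4) gives $\|U_\rho F\|_{L_2}\le m^{\theta^2}s_t^2\lesssim s_t^2$. Expanding the fourth moment of a conditionally independent sum, we obtain
\[\Ex\big(S_t-\Ex[S_t\mid G]\big)^4\lesssim s_t^4/a^2+ms_t^4/a^3\lesssim\beta_t^4.\]
So, in the notation of Lemma~\ref{lem:lin}, $\Ex(S_t-H_t)^4\lesssim\beta_t^4$ and $\|H_t\|_2\le2^{-L}s_t\le\beta_t/\Gamma$. Therefore $\|S_t\|_2\lesssim\beta_t$, and truncating $S_t$ at $\pm\Gamma\beta_t$ changes it by $\lesssim\beta_t/\Gamma$ in $L_2$.

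By \eqref{eq:est} and the bound on $z$, we can estimate $S$ with expected $\ell_1$ error $\lesssim r$, using only the data allowed in Lemma~\ref{lem:lin}. Let $\hat S$ be this estimate with coordinate $t$ truncated at $\pm\Gamma\beta_t$. Truncation does not increase differences, and two truncated values differ by at most $2\Gamma\beta_t$. Hence
\[\Ex|S|_\omega^2\lesssim\beta^2,\qquad\Ex|S-\hat S|_\omega^2\lesssim\beta^2/\Gamma^2+\Gamma\beta r\lesssim(\beta/\Gamma+\Gamma^2r)^2.\]
Apply Lemma~\ref{lem:lin} to $(y_t'/\sqrt{\omega_t})_t$ and use \eqref{eq:beta}. This gives
\begin{equation}\label{eq:key}
\tr T_\omega-\kappa\|T_\omega\|_{HS}\le b\sqrt h,
\end{equation}
where $\kappa=C\sqrt{N/m}$ and $b=C\Lambda\sqrt m\,(R/\Gamma+\Gamma^3r)$.

So far the weights in \eqref{eq:key} depend on the coupling. Send each pair $(T,\pi)$ to the set of admissible pairs $(T',\pi')$ that maximise the concave function
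\[\tr T'_{\omega(T,\pi)}-\kappa\|T'_{\omega(T,\pi)}\|_{HS}.\]
This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point. For the weights $\omega$ of that fixed point, \eqref{eq:key} holds at a maximiser, and hence for \emph{all} admissible couplings.

\emph{The new decomposition.} Lemma~\ref{lem:cover} now divides each cell into at most $e^{N/m^2}$ parts, with representatives $\tilde x$, so that
\[y'(x)-y'(\tilde x)=g'(x)+y''(x).\]
Here $g'$ takes values in a subspace of dimension $\lesssim N/m$, and $\max|y''|_\omega\lesssim b$. Thus
\[q(x)=\big[g(x)+g'(x)\big]+\big[f(x)+y(\bar x)+y'(\tilde x)\big]+\big[y''(x)+z(x)\big].\]
The first term has dimension at most $CN/m\le N/(m'L)$. The second is constant on each of at most $e^{CLN/m^2}\le e^{N/m'^2}$ cells. For the third,
\[\R_{m'}(y''+z)\lesssim\frac b{\sqrt{m'}}+r\lesssim L^{5/2}(L^{-3}R+L^9r)=2L^{-1/2}R.\]
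So $\R_{m'}(y''+z)\le R$ when $C_0$ is large enough.
\end{proof}

\begin{theorem}\label{th:L1}
If $B$ is an $L_1$ space and some protocol has population error at most $r$, then $\W\le L^{14}r$.
\end{theorem}
\begin{proof}
Let $m_0$ be the least power of $L^2$ with $m_0\ge n$. By Lemma~\ref{lem:models}, $g=0$ and $f=q(d_0)$ give a decomposition at scale $m_0$. They also show that $w_{m'}\le8r$ for $m'\ge m_0$.

Apply Lemma~\ref{lem:step} repeatedly until the scale falls below $4m_*$. For every $m'$ with $m_*\le m'<m_0$, we obtain a decomposition at some scale $m\in[m',L^2m']$. Its parts $g$ and $f$ are allowed in the definition of $w_{m'}$. By (F6), $w_{m'}\le L^2R=L^{14}r$.
\end{proof}

\subsection{Examples}
\begin{example}\label{ex:curves}
Smart meter readings are one of the motivating examples in \cite{HLM}. Let $D$ consist of the $1$-Lipschitz curves $x:[0,1]\to[0,1]$. Let $q(x)\in L_2([0,1]^2)$ be the indicator of the region under $x$. The query reports, for each time and level, the fraction of households whose load exceeds that level. For $\d=0$ and $N\ge2$ we claim that $\W$ has order $N^{-1/3}$.

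Functions constant on the squares of a grid give $w_m\lesssim m^{-1/2}(N/m)^{-1/4}$. A uniform net of $e^{N/m^2}$ curves has radius $\lesssim m^2/N$, which gives $w_m\lesssim\sqrt{m/N}$. The smaller of these two bounds is always $\lesssim N^{-1/3}$.

Conversely, let $k=\lceil N^{1/3}\rceil$ and $m=\lceil k/\gamma\rceil$, where $\gamma$ is a small constant. The numerical part then lies in a subspace $E$ with $\dim E\le\gamma k^2$, and there are at most $e^{\gamma k}$ categories. On the base of each square of the $k\times k$ grid, place a triangle with slopes $\pm1$. The indicators $v_{ij}$ of these triangles are orthogonal, with norm $\eta=1/(2k)$.

Let $\Pi$ be the projection onto $E$. Some row $j$ has $\sum_i\|\Pi v_{ij}\|^2\le\gamma k\eta^2$. Including or omitting each triangle in that row gives $2^k$ curves, indexed by signs $\sigma$. At least half of them satisfy $\|\Pi\sum_i\sigma_iv_{ij}\|^2\le2\gamma k\eta^2$. If two of these lie within $\eta\sqrt{\gamma k}$ of the same translate of $E$, their signs differ in at most $6\gamma k$ places. For small $\gamma$, one translate thus accounts for at most $2^{k/4}$ curves, and $e^{\gamma k}$ translates are too few. Hence $w_m\gtrsim\eta\sqrt{\gamma k/m}\gtrsim N^{-1/3}$.

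So $\E=N^{-1/3}$ up to a factor $\log^2(2n)$.
\end{example}

\begin{example}\label{ex:parity}
Some restriction on $B$ is necessary. Let $D=\{0,1\}^k$, and let $q(x)\in\ell_\infty^{2^k}$ list all the parities of $x$. Then $w_m\lesssim\sqrt{k/m}$ for all $m$, and $w_m=0$ for $m\le\sqrt{N/k}$. So $\W\lesssim k^{3/4}N^{-1/4}$. However, for $\d=0$, a small constant error requires a number of records exponential in $k$ \cite{KLNRS}.
\end{example}

\section{Concluding Remarks}\label{sec:conc}
For means in any subspace of $L_1$, the accuracy of product sanitisation is governed by one geometric quantity. At each sample size $m$, the reports can pay for $N/m$ numerical coordinates and $e^{N/m^2}$ categories. Whatever these fail to describe costs as much as sampling $m$ records in the clear, and the worst $m\ge m_*$ determines the error up to logarithms. For this problem, functional data thus reduce to numerical and categorical data.

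Several questions remain. We have not optimised the powers of $\log n$, and we have not shown how to compute a good decomposition efficiently. The theorem does not cover large $\e$. Finally, Example~\ref{ex:parity} shows that $\ell_\infty$ and $C([0,T])$ need a different formula, and it would be interesting to know exactly which Banach spaces satisfy the present one.

\end{document}
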